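\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Convergence Proof for Proximal\\
Mini-Batch Semi-Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the linear convergence theorem of
Kone\v{c}n\'y, Liu, Richt\'arik and Tak\'a\v{c} for mS2GD, a mini-batch
variance-reduced method for strongly convex composite problems. We first move a
linear function from the smooth term to the regularizer, so that the two have a
common minimizer. The iterates do not change. The gradient step and the proximal
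step then obey the same one-line inequality, and the expectation can be taken
between them, where the noise is unbiased. The correlation between the gradient
error and the next iterate, which earlier proofs have to control, never appears.
The argument covers all mini-batch sizes and stepsizes of the original theorem.
It also gives a better rate, with the constant $4$ replaced by $2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} subject of this paper is the composite finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\{P(x)\eqdef F(x)+R(x)\},\qquad
F=\frac1n\sum_{i=1}^n f_i,
\end{equation}
with smooth convex losses $f_i$ and a convex regularizer $R$. The regularizer may
be nonsmooth and may take the value $+\infty$.

\subsection{Semi-stochastic methods}

SVRG \cite{SVRG} and S2GD \cite{S2GD} treat the case $R=0$. They compute
$\nabla F$ at an occasional reference point and use it to reduce the variance of
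the stochastic gradients that follow. Xiao and Zhang \cite{XZ} extended SVRG to
general $R$, under the name Prox-SVRG. Kone\v{c}n\'y, Liu, Richt\'arik and
Tak\'a\v{c} \cite{KLRT} introduced the mini-batch method mS2GD. Their main result
\cite[Theorem~1]{KLRT} is an explicit linear rate for the objective gap, for all
mini-batch sizes and for stepsizes $h$ up to $1/L$, where $L$ is the smoothness
constant of the losses.

\subsection{Proofs in the proximal setting}

For $R=0$ the analysis is short: one expands a squared distance, and the term
linear in the gradient error has mean zero. In the known proofs of the proximal
rate, the error is multiplied by the \emph{next} iterate, which depends on it
nonlinearly. This product is handled in one of two ways. The proofs in
\cite{XZ,KLRT} compare the next iterate with an auxiliary point computed from the
exact gradient. Others use Young's inequality, as in \cite{AY} and in the recent
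short proof for Prox-SVRG by Fareed and Lodhi \cite{FL}. The second way gives the
required constant only for $h\le 1/(2L)$, so it does not yield the whole theorem
of \cite{KLRT}.

Other analyses answer related questions. Those in \cite{SAGA,GHR} remove the
proximal operator by nonexpansiveness. This discards the values of $R$, and the
quantity shown to contract is not the objective gap. Condat and Richt\'arik
\cite{CR} use a Moreau envelope and a sum-of-squares identity to obtain exact
last-iterate bounds under bounded variance.

\section{Contributions}\label{sec:contributions}

We prove \cite[Theorem~1]{KLRT} in full without forming the product described
above. First, the proof is elementary. Beyond convexity, it uses only the
quadratic upper bound for smooth functions and the first-order optimality
condition. Second, its conclusion is stronger: Theorem~\ref{thm:main} gives, for
any $R$, the rate formula that Johnson and Zhang \cite{SVRG} obtained for $R=0$,
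together with the mini-batch factor.

Several ingredients come from earlier work. The variance bound and the summation
over an epoch follow \cite{SVRG,XZ,KLRT}, and the formula for sampling without
replacement is classical \cite{Cochran}. Subtracting from $f_i$ its tangent at
the solution is how the variance is bounded in \cite{SVRG,XZ}, and gradients are
also measured from their values at the solution in \cite{SAGA,GHR}. Evaluating
the loss at the current point and the regularizer at the next one is the pattern
of Duchi and Singer \cite{DS} and Duchi et al.\ \cite{COMID}. Our potential is a
Bregman distance of $\|\cdot\|^2-2hF$, a function whose convexity is familiar
from the deterministic theory \cite{BBT}.

What we add is the observation that centering the \emph{whole problem},
regularizer included, leaves the method unchanged and makes the pattern of
\cite{DS,COMID} telescope for every $h\le1/L$. We are not aware of an earlier
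proof of the theorem along these lines.

\section{The Algorithm}\label{sec:algorithm}

Write $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let
$\prox_{hR}(z)$ be the minimizer of $u\mapsto hR(u)+\frac12\|u-z\|^2$.
Algorithm~\ref{alg} is the method of \cite{KLRT}. All of its random draws are
independent.

\begin{algorithm}[H]
\caption{mS2GD \cite{KLRT}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^d$, $h>0$, integers $m\ge1$ and $b\in[n]$
\For{$k=0,1,2,\dots$}
  \State $y_0\gets x_k$; evaluate $\nabla F(x_k)$
  \State Draw $t_k$ uniformly from $\{1,\dots,m\}$
  \For{$t=0,\dots,t_k-1$}
    \State Draw a uniform $b$-element subset $A_t$ of $[n]$
    \State $G_t\gets\nabla F(x_k)+\frac1b\sum_{i\in A_t}
            (\nabla f_i(y_t)-\nabla f_i(x_k))$
    \State $y_{t+1}\gets\prox_{hR}(y_t-hG_t)$
  \EndFor
  \State $x_{k+1}\gets y_{t_k}$
\EndFor
\end{algorithmic}
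\end{algorithm}

One pass through the outer loop is an \emph{epoch}. We suppress the epoch index
in $y_t$, $A_t$ and $G_t$.

\section{Analysis}\label{sec:analysis}

This section states the theorem and compares its proof with the earlier ones.
The complete proof is in Appendices~\ref{app:technical} and~\ref{app:proofs}.

\subsection{Assumptions}

The setting is that of \cite{KLRT}.

\begin{assumption}\label{ass:smooth}
The function $R:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. Each
$f_i:\R^d\to\R$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz,
where $L>0$.
\end{assumption}

\begin{assumption}\label{ass:strong}
The objective $P$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}

Thus $P$ has a unique minimizer $x_*$, and for all $x$,
\begin{equation}\label{eq:growth}
\tfrac\mu2\|x-x_*\|^2\le P(x)-P(x_*).
\end{equation}

\subsection{Main result}

Put $\alpha(b)\eqdef\frac{n-b}{b(n-1)}$, read as $0$ when $n=1$.

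\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:strong}, let $b\in[n]$, $m\ge1$
and $0<h\le1/L$, and suppose that $\theta\eqdef2hL\alpha(b)<1$. Then the iterates
of mS2GD satisfy
\begin{equation}\label{eq:conclusion}
\Exp[P(x_k)-P(x_*)]\le\rho_*^k\,[P(x_0)-P(x_*)]
\end{equation}
for all $k\ge0$, where
\begin{equation}\label{eq:newrate}
\rho_*\eqdef\frac1{mh\mu(1-\theta)}+\frac{\theta}{1-\theta}.
\end{equation}
In particular, if $4hL\alpha(b)<1$, then \eqref{eq:conclusion} holds with
$\rho_*$ replaced by
\begin{equation}\label{eq:oldrate}
\rho\eqdef\frac1{mh\mu(1-4hL\alpha(b))}
+\frac{4hL\alpha(b)(m+1)}{m(1-4hL\alpha(b))}.
\end{equation}
\end{theorem}

The last assertion, in the case $\rho<1$, is \cite[Theorem~1]{KLRT}.

\subsection{Special cases: $b=1$ and $b=n$}

For $b=1<n$ we have $\theta=2hL$. Then \eqref{eq:oldrate} is the Prox-SVRG rate
of \cite{XZ}, while \eqref{eq:newrate} is the smaller rate proved for SVRG
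without a regularizer in \cite{SVRG}. For $b=n$ we have $\theta=0$ and
$\rho_*=\rho=1/(mh\mu)$.

\subsection{Comparison with earlier proofs}

Consider a step from $y$ to $y^+=\prox_{hR}(y-hG)$, with error
$\Delta=G-\nabla F(y)$. The proofs in \cite{XZ,KLRT,FL} first combine the
properties of $F$ and $R$ at the three points $y$, $y^+$ and $x_*$ into a version
of
\begin{align}
&\|y^+-x_*\|^2+2h[P(y^+)-P(x_*)]\le\|y-x_*\|^2\notag\\
&\qquad-(1-hL)\|y^+-y\|^2-2h\Delta^T(y^+-x_*).\label{eq:old}
\end{align}
They then bound the mean of the second line by $2h^2\Exp\|\Delta\|^2$.

In \cite{KLRT} the first stage is quoted from \cite[Lemma~3.7]{XZ}. The second
uses the auxiliary point $\prox_{hR}(y-h\nabla F(y))$, the Cauchy--Schwarz
inequality and nonexpansiveness of the proximal operator.

In \cite{FL} the second stage is Young's inequality, which gives the coefficient
$h^2/(1-hL)$. This suffices for $b=1$, the case treated there. However, the
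coefficient exceeds $2h^2$ when $h>1/(2L)$ and is infinite at $h=1/L$. The theorem
of \cite{KLRT} allows $h=1/L$ for every $b\ge8$ once $m$ is large, and this is
the stepsize recommended there for large mini-batches.

Our proof has neither stage. After centering, $x_*=0$, and each half of the step
lowers $\|\cdot\|^2$ by at least $2h$ times a value of its own function
(Lemma~\ref{lem:steps}). The noise enters between the two halves, through the
identity
\[
\Exp\|y-hG\|^2=\|y-h\nabla F(y)\|^2+h^2\Exp\|\Delta\|^2 .
\]
The coefficient here is $h^2$ rather than $2h^2$, which accounts for the better
rate. The variance bound and the summation over an epoch are common to all of
these proofs.

\section{Conclusion}

Once the losses and the regularizer are centered at the solution, mS2GD can be
analyzed like a method for a smooth problem, with one more line for the proximal
step. This proves the theorem of \cite{KLRT} over its whole parameter range and
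halves the constant attached to the variance.

\appendices

\section{Technical Results}\label{app:technical}

We use two textbook facts \cite{Nesterov,Rockafellar} about a differentiable
convex function $\phi$ on $\R^d$. If $u$ minimizes $\phi+R$, then
$-\nabla\phi(u)\in\partial R(u)$. If $\nabla\phi$ is $L$-Lipschitz, as it is for
$\phi=f_i$ and $\phi=F$, then for all $u,v$,
\begin{equation}\label{eq:descent}
\phi(v)\le\phi(u)+\nabla\phi(u)^T(v-u)+\tfrac L2\|v-u\|^2 .
\end{equation}

\begin{lemma}[Centering]\label{lem:center}
It suffices to prove Theorem~\ref{thm:main} when
\begin{equation}\label{eq:centered}
x_*=0,\quad f_i\ge f_i(0)=0\ \ (i\in[n]),\quad R\ge R(0)=0.
\end{equation}
\end{lemma}

The next two lemmas assume \eqref{eq:centered}. Note that it implies
$0\le F\le P$ and $\nabla F(0)=0$.

\begin{lemma}[The two half-steps]\label{lem:steps}
Let $0<h\le1/L$, $y,z\in\R^d$ and $p=\prox_{hR}(z)$. Then
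\begin{align}
\|p\|^2+2hR(p)&\le\|z\|^2,\label{eq:prox}\\
\|y-h\nabla F(y)\|^2+2hF(y)&\le\|y\|^2.\label{eq:grad}
\end{align}
\end{lemma}

\begin{lemma}[Variance]\label{lem:variance}
Let $\Exp_t$ denote expectation over $A_t$, given $x_k$ and $y_t$. Then
$\Exp_t G_t=\nabla F(y_t)$ and
\[
\Exp_t\|G_t-\nabla F(y_t)\|^2\le4L\alpha(b)\,[P(y_t)+P(x_k)].
\]
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:center}}

Translate so that $x_*=0$, put $c=\nabla F(0)$, and replace $f_i(u)$ and $R(u)$ by
\[
f_i(u)-f_i(0)-\nabla f_i(0)^Tu
\quad\text{and}\quad
R(u)-R(0)+c^Tu .
\]
These functions vanish at $0$. They are nonnegative because $f_i$ is convex and
$-c\in\partial R(0)$. The objective becomes $P-P(0)$, and $L$ and $\mu$ are
unaffected. The estimate $G_t$ becomes $G_t-c$, so the function
\[
u\mapsto G_t^Tu+R(u)+\tfrac1{2h}\|u-y_t\|^2
\]
changes only by a constant. Its minimizer is $y_{t+1}$, so the iterates are the
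same.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:steps}}

Since $(z-p)/h\in\partial R(p)$ and $R(0)=0$, we have $hR(p)\le(z-p)^Tp$. Hence
\[
\|p\|^2+2hR(p)\le2z^Tp-\|p\|^2\le\|z\|^2 .
\]
Next let $g=\nabla F(y)$. Convexity at $y$ and \eqref{eq:descent} at $u=0$ give
\[
F(y)+g^T(hg-y)\le F(hg)\le\tfrac L2\|hg\|^2\le\tfrac h2\|g\|^2 .
\]
Multiplying by $2h$ and adding $\|y\|^2-h^2\|g\|^2$ gives
\eqref{eq:grad}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:variance}}

Let $\xi_i=\nabla f_i(y_t)-\nabla f_i(x_k)$, $\zeta_i=\xi_i-\frac1n\sum_j\xi_j$
and $\sigma^2=\frac1n\sum_i\|\zeta_i\|^2$. Then
$G_t-\nabla F(y_t)=\frac1b\sum_{i\in A_t}\zeta_i$, which has mean zero and
vanishes if $n=1$. For $n>1$, expanding $\|\sum_i\zeta_i\|^2=0$ shows that the
average of $\zeta_i^T\zeta_j$ over pairs $i\ne j$ is $-\sigma^2/(n-1)$. Therefore
\[
\Exp_t\Big\|\frac1b\sum_{i\in A_t}\zeta_i\Big\|^2
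=\frac1{b^2}\Big(b-\frac{b(b-1)}{n-1}\Big)\sigma^2=\alpha(b)\sigma^2 .
\]
Taking $v=u-\nabla f_i(u)/L$ in \eqref{eq:descent} and using $f_i(v)\ge0$ gives
$\|\nabla f_i(u)\|^2\le2Lf_i(u)$. So
\begin{align*}
\sigma^2\le\frac1n\sum_i\|\xi_i\|^2
&\le\frac2n\sum_i\big(\|\nabla f_i(y_t)\|^2+\|\nabla f_i(x_k)\|^2\big)\\
&\le4L\,[F(y_t)+F(x_k)],
\end{align*}
and $F\le P$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Assume \eqref{eq:centered}. Assume also $x_0\in\dom R$, since otherwise the bound
is infinite. Every iterate then takes finitely many values, all in $\dom R$, so
all expectations below are finite.

Condition on $x_k$. As $t_k$ is independent of the mini-batches, we may run all
$m$ inner steps and draw $t_k$ afterwards. Thus
\[
S\eqdef\sum_{t=1}^m\Exp P(y_t)=m\Exp P(x_{k+1}).
\]
Let $V(y)\eqdef\|y\|^2-2hF(y)$, which is nonnegative by \eqref{eq:grad}, and let
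$\Delta_t=G_t-\nabla F(y_t)$. Since $V+2hP=\|\cdot\|^2+2hR$ and
$\Exp_t\Delta_t=0$,
\begin{align*}
&\Exp_t[V(y_{t+1})+2hP(y_{t+1})]
\overset{\eqref{eq:prox}}{\le}\Exp_t\|y_t-hG_t\|^2\\
&\qquad=\|y_t-h\nabla F(y_t)\|^2+h^2\Exp_t\|\Delta_t\|^2\\
&\qquad\overset{\eqref{eq:grad}}{\le}V(y_t)+h^2\Exp_t\|\Delta_t\|^2 .
\end{align*}
The last term is zero for $t=0$, because $y_0=x_k$. For $t\ge1$ it is at most
$2h\theta[P(y_t)+P(x_k)]$ by Lemma~\ref{lem:variance}. Take expectations, sum
over $t=0,\dots,m-1$, and drop $\Exp V(y_m)\ge0$:
\[
2hS\le V(x_k)+2h\theta\,[S+mP(x_k)].
\]
By \eqref{eq:growth}, $V(x_k)\le\|x_k\|^2\le\frac2\mu P(x_k)$. Hence
\[
(1-\theta)S\le\Big(\frac1{h\mu}+\theta m\Big)P(x_k),
\]
that is, $\Exp[P(x_{k+1})\mid x_k]\le\rho_*P(x_k)$. Induction on $k$ gives
\eqref{eq:conclusion}.

Finally, if $4hL\alpha(b)=2\theta<1$, each term of \eqref{eq:newrate} is at most
the corresponding term of \eqref{eq:oldrate}, so
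$\rho_*\le\rho$.\hfill$\square$

\end{document}
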